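\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Predictable Control of the Diffusivity in a Composite Rod: Sharp-Order Temperature Bounds and Blow-up at the Interface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
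We study the stochastic heat equation of Agram, Turpin and Zougar for a rod made of two materials, whose bounded positive diffusivities $a_1(u),a_2(u)$ depend on a scalar control. For constant controls, the pointwise second moments of the temperature are bounded independently of the diffusivities. We determine how much of this survives for predictable controls. If the diffusivities stay above $\eps$, the moments are $O(\log(1/\eps))$ for bounded coefficients and $\exp(O(\sqrt{\log(1/\eps)}))$ for coefficients of linear growth. For Arrhenius diffusivities, three-valued controls attain both orders. For bounded additive noise, a square-Dini modulus of continuity in space gives a bound independent of $\eps$. This condition is optimal among concave moduli when $a_1/a_2$ is not constant and both diffusivities can be made arbitrarily small together. Without it, there is a noise coefficient for which the interface temperature can be steered almost surely to any target determined by the past, including $+\infty$. For additive noise with two distinct constant intensities, these two conditions on $a_1,a_2$ are necessary and sufficient for blow-up to be possible.
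\end{abstract}

\section{Introduction}

Stochastic heat equations with piecewise constant coefficients model diffusion in layered materials under random forcing. Their fundamental solution is explicit (Chen and Zili \cite{CZ}), and this has led to a theory of mild solutions defined at each point of space and time \cite{ZZ,MRZ}. The basic estimate of this theory is
\begin{equation}\label{basic}
\sup_{t\le T}\ \sup_{x\in\R}\ \E|Y(t,x)|^2\le C .
\end{equation}
Since the fundamental solution is a probability density, $C$ can be chosen independently of the diffusivities.

When the diffusivity is an adapted process, the fundamental solution anticipates the noise in the stochastic convolution, and It\^o's isometry is lost. Al\`os, Le\'on and Nualart \cite{ALN}, Pronk and Veraar \cite{PV}, and Kleptsyna, Piatnitski and Popier \cite{KPP} give substitutes for the mild formula. Supremum estimates for random measurable coefficients are due to Denis, Matoussi and Stoica \cite{DMS} and to Dareiotis and Gerencs\'er \cite{DG}, with constants that depend on the ellipticity. Estimates for degenerate equations are known under additional structure, such as a diffusivity of porous medium type \cite{DGe} or a H\"ormander condition \cite{Qiu}. We know of no earlier result that gives the optimal dependence of \eqref{basic} on the ellipticity for adapted coefficients.

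This question arises in the control problem of Agram, Turpin and Zougar \cite{ATZ}. The state equation is
\begin{equation}\label{spde}
\left\{
\begin{array}{rcl}
dY(t,x)&=&\big[\A_{u(t)}Y(t,x)+b(t,x,Y(t,x),u(t))\big]dt\\
&&+\ \sigma(t,x,Y(t,x),u(t))\,dB(t),\\
Y(0,x)&=&\xi(x),\qquad x\in\R,
\end{array}\right.
\end{equation}
where $B$ is a real Brownian motion, $u$ is a predictable scalar control, and
\[
\A_v=\frac1{2\rho(x)}\frac d{dx}\Big(a(x,v)\rho(x)\frac d{dx}\Big),\qquad
\big(a(x,v),\rho(x)\big)=\begin{cases}(a_1(v),\rho_1),&x\le0,\\ (a_2(v),\rho_2),&x>0.\end{cases}
\]
In \cite{ATZ}, the estimate \eqref{basic} is proved for fixed diffusivities, and the mild formula is then used for predictable controls. In the examples there, $a_1(u)=u$ has no prescribed positive lower bound. The sequel \cite{AZ} assumes uniform ellipticity.

We determine how far \eqref{basic} extends to predictable controls. Throughout, $0<a_i\le1$, the initial value is bounded, and $b,\sigma$ are Lipschitz in $Y$.
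\begin{itemize}
\item If $a_i(u(t))\ge\eps$, then \eqref{basic} holds with a constant of order $\log(1/\eps)$ for bounded $b,\sigma$, and $\exp(O(\sqrt{\log(1/\eps)}))$ under linear growth (Theorem \ref{upper}).
\item For bounded additive noise with spatial modulus of continuity $\omega$, and $b=\xi=0$, it holds with a constant of order
\[
D(\eps)=1+\int_{\sqrt\eps}^1\omega(r)^2\,\frac{dr}r
\]
(Theorem \ref{dini}). The square-Dini condition $D(0)<\infty$ thus gives one bound for all controls.
\item For Arrhenius diffusivities and suitable noise coefficients, three-valued controls attain all three orders, the last one for every concave $\omega$ (Theorems \ref{lower} and \ref{mult}, Corollary \ref{arr}).
\item Suppose that $a_1/a_2$ is not constant and $\inf\max(a_1,a_2)=0$. Let $b=\xi=0$ and $\sigma=\omega(|x|)\sign x$, with $\omega$ concave and $D(0)=\infty$. Then every $\F_{T-}$-measurable random variable with values in $[-\infty,\infty]$ equals $\lim_{t\uparrow T}Y(t,0)$ for some control (Theorem \ref{steer}).
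\item For additive noise with two distinct constant intensities, the temperature is bounded in mean square, uniformly over all controls, exactly when one of these two conditions on $a_1,a_2$ fails (Theorem \ref{dich}).
\end{itemize}
We do not determine the best constant factors in these rates.

The lower bounds rest on the following mechanism. Two bodies in contact meet at the average of their temperatures with weights $\rho_i\sqrt{a_i}$. The controller slows the diffusion and lets the noise create a temperature jump at the interface. It then applies a short pulse of diffusion, choosing the weights that favour the side that has just become hotter. Each pulse is much shorter than the previous one, so the earlier gains are preserved. This is a feedback of the type of Maxwell's demon \cite{PHS}, and the steering theorem resembles Dudley's representation theorem \cite{Du}, although here the noise coefficient is fixed and bounded.

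Theorem \ref{upper} uses the stochastic Moser iteration of \cite{DMS,DG}, applied to exponentials of the solution and started at an exponent of order $\sqrt{\log(1/\eps)}$. For Theorem \ref{dini} we split the noise over annuli and compensate each piece by a drift supported on the same annulus.

Section \ref{sec2} fixes the framework, and Section \ref{sec3} proves the upper bounds. Section \ref{sec4} constructs the controls. Section \ref{sec5} applies the results to two classes of composite materials.

\section{SPDE representation}\label{sec2}

Fix $T>0$ and a probability space with a filtration $(\F_t)_{t\le T}$ satisfying the usual conditions, for which $B$ is a Brownian motion. Let $U\subset\R$ be an interval, and let $a_1,a_2:U\to(0,1]$ be continuous. Any bounded diffusivities reduce to this case by a dilation of $x$. Multiplying $\rho$ by a constant, we assume $\rho_1,\rho_2\ge1$. We write
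\[
d\nu=\rho(x)\,dx,\qquad \bar a(v)=\max\big(a_1(v),a_2(v)\big).
\]

\begin{hypothesis}\label{H1}
The function $\xi$ is non-random and measurable, with $|\xi|\le M$. The coefficients $b,\sigma$ may be random. They are predictable, jointly measurable, uniformly Lipschitz in $y$, and satisfy $|b|\vee|\sigma|\le L\sqrt{1+y^2}$ for some $L>0$.
\end{hypothesis}

These are the assumptions of \cite{ATZ}, and they hold throughout. For $0<\eps\le1$, let $\Uc_\eps$ be the set of predictable $U$-valued processes with $\min_ia_i(u(t))\ge\eps$ on $[0,T]$. Let $\Uc$ be the set of processes on $[0,T)$ that agree on each $[0,T']$, $T'<T$, with an element of some $\Uc_\eps$.

Let $u\in\Uc_\eps$. In the space $L^2(e^{-|x|}d\nu)$, equation \eqref{spde} satisfies the coercivity and monotonicity conditions of \cite{KR}. It therefore has a unique variational solution $Y$, which is continuous in this space and satisfies
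\[
\E\int_0^T\!\!\int(Y^2+Y_x^2)\,e^{-|x|}\,d\nu\,dt<\infty .
\]
For $u\in\Uc$ this defines $Y$ on $[0,T)$.

Suppose that $\phi\in C^2(\R)$ has a bounded second derivative, and that $\mu$ is Lipschitz with $|\mu|+|\mu'|\le Ce^{-|x|}$. It\^o's formula \cite[Section 3]{K13} gives, with $a=a(x,u(t))$,
\begin{equation}\label{ito}
\begin{split}
d\int\phi(Y)\mu\,d\nu={}&-\frac12\int a\big[\phi''(Y)Y_x^2\mu+\phi'(Y)Y_x\mu'\big]d\nu\,dt\\
&+\int\big[\phi'(Y)b+\tfrac12\phi''(Y)\sigma^2\big]\mu\,d\nu\,dt+\int\phi'(Y)\sigma\mu\,d\nu\,dB .
\end{split}
\end{equation}

\subsection{Some properties of the semigroup}

Fix $v\in U$ and put $\hat x=x/\sqrt{a(x,v)}$. By \cite{CZ}, the operator $\A_v$ generates a Markov semigroup $P^v_t$ with kernel
\[
G^v(t,x,y)=\frac{e^{-(\hat x-\hat y)^2/2t}+\lambda(v)\sign(y)\,e^{-(|\hat x|+|\hat y|)^2/2t}}{\sqrt{2\pi t\,a(y,v)}},
\]
where
\[
\lambda(v)=\frac{\rho_2\sqrt{a_2(v)}-\rho_1\sqrt{a_1(v)}}{\rho_2\sqrt{a_2(v)}+\rho_1\sqrt{a_1(v)}}=(P^v_t\sign)(0).
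\]
On an interval $(s,t]$ where $u=v$, the process $Y$ is the mild solution with this kernel started from $Y(s)$. By localization, this remains true if $v$ is $\F_s$-measurable and takes finitely many values.

\begin{remark}\label{open}
For a deterministic step control, $Y$ satisfies a mild formula with non-random Markov kernels. Hence $F(t)=\sup_x\E|Y(t,x)|^2$ obeys
\[
F(t)\le3M^2+3(T+1)L^2\int_0^t(1+F(s))\,ds,
\]
and \eqref{basic} holds with $C=C(L,M,T)$. If $b=\xi=0$, such a formula also gives $\E Y=0$.
\end{remark}

Below, $\Psi$ is the tail function of the standard normal law, and $\osc_IB=\max_IB-\min_IB$.

\begin{lemma}\label{kernel}
Let $v\in U$ and $t>s\ge0$.
\begin{enumerate}[(i)]
\item $\|P^v_tf-f\|_\infty\le2\sqrt{\bar a(v)t}\,\Lip f$, and $P^v_t(x^2)\le x^2+\bar a(v)t$.
\item If $f$ is nondecreasing and $|f|\le1$, then $e=\int_s^t(P^v_{t-r}f-f)\,dB(r)$ satisfies almost surely
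\[
\|e\|_\infty\le2\osc_{[s,t]}B,\qquad \|e\|_{L^1}\le4\sqrt{\bar a(v)(t-s)}\,\osc_{[s,t]}B .
\]
\item $\|P^v_tf\|_\infty+\sqrt t\,\Lip(P^v_tf)\le C_v\min\big(\|f\|_\infty,\,t^{-1/2}\|f\|_{L^1}\big)$.
\item If $|f(x)-f(y)|\le 1+|x-y|/\sqrt t$ for all $x,y$, then
\[
\|P^v_tf-f\|_\infty+\sqrt t\,\Lip(P^v_tf)\le C_v .
\]
\end{enumerate}
The constant $C_v$ depends only on $a_1(v)$ and $a_2(v)$.
\end{lemma}

\begin{proof}
Integration of the kernel gives
\[
P^v_r\one_{(y,\infty)}(x)=\Psi\Big(\frac{\hat y-\hat x}{\sqrt r}\Big)+\lambda(v)\,\Psi\Big(\frac{|\hat x|+|\hat y|}{\sqrt r}\Big).
\]
Both terms are monotone in $r$, and $|\hat x|+|\hat y|\ge|\hat x-\hat y|\ge|x-y|/\sqrt{\bar a(v)}$. Write $f$ as a superposition of step functions. At a continuity point $x$ of $f$, the total variation of $r\mapsto P^v_rf(x)$ on $[0,t]$ is then at most
\[
\int2\Psi\Big(\frac{|x-y|}{\sqrt{\bar a(v)t}}\Big)\,|df|(y).
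\]
The integrand is at most $1$, and its Lebesgue integral in either variable is at most $2\sqrt{\bar a(v)t}$. This proves the first part of (i). It also proves (ii), because $|df|$ has mass at most $2$ and
\[
e(x)=-\int_s^t\big(B(r)-B(s)\big)\,d_r\big[P^v_{t-r}f(x)\big].
\]
The derivative of $x^2$ vanishes at the interface, so $\A_vx^2=a(x,v)$. This gives the second part of (i).

Finally, $G^v$ is continuous in $x$, and for $x\ne0$,
\[
G^v+\sqrt t\,|\partial_xG^v|\le C_v\,t^{-1/2}e^{-(x-y)^2/4t},\qquad \int\partial_xG^v\,dy=0 .
\]
These facts give (iii) and (iv).
\end{proof}

\subsection{Exponential moments and continuity}

From now on, $H$ denotes either $H(y)=y$ or $H(y)=\arsinh y$. In both cases $H$ is odd, $0<H'\le1$ and $|H''|\le H'^2$. For $x_0\in\R$ we use the weight
\[
\mu(x)=\frac1{\cosh(x-x_0)}+\frac1{\cosh(x+x_0)},
\]
which satisfies $\mu'(0)=0$, $\mu''\le\mu$ and $\int\mu\,dx=2\pi$.

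\begin{lemma}\label{expo}
Let $u\in\Uc_\eps$, and assume one of the following:
\begin{enumerate}[(a)]
\item $\beta\ge2$, $H'(y)(|b|\vee|\sigma|)\le L$, and $K=\beta L+\frac12(\beta^2+\beta)L^2$;
\item $\beta>0$, $H(y)=y$, $b+\frac\beta2\sigma^2\le0$, and $K=0$.
\end{enumerate}
Then $\Phi_t=\int e^{\beta H(Y(t,x))}\mu\,d\nu$ satisfies, with $C=C(T,\rho)$ and for all $s>0$,
\[
\sup_{t\le T}\E\Phi_t\le Ce^{\beta M+KT},\qquad
\mathbb P\Big(\sup_{t\le T}\Phi_t>s\Big)\le\frac Cs\,e^{\beta M+KT}.
\]
\end{lemma}

\begin{proof}
Let $\phi=e^{\beta H}$. Then $\phi''>0$, and $\phi,\phi'$ vanish at $-\infty$. Choose a continuous nonincreasing $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define $\phi_k$ by $\phi_k''(y)=\chi(y-k)\phi''(y)$, with $\phi_k,\phi_k'$ vanishing at $-\infty$. A running average of a nonincreasing function is nonincreasing and dominates that function. Hence
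\[
0\le\phi_k''/\phi''\le\phi_k'/\phi'\le\phi_k/\phi\le1 .
\]
In case (a) this gives $\phi_k'\le\beta H'\phi_k$ and $\phi_k''\le(\beta^2+\beta)H'^2\phi_k$. In case (b) it gives $\phi_k''\le\beta\phi_k'$. In both cases, $\phi_k'b+\frac12\phi_k''\sigma^2\le K\phi_k$.

Since $\mu'(0)=0$, integration by parts on each half-line gives
\[
-\int a\,\phi_k'(Y)Y_x\,\mu'\,d\nu=\int a\,\phi_k(Y)\mu''\,d\nu\le\int\phi_k(Y)\mu\,d\nu .
\]
By \eqref{ito}, the process $e^{-(K+1/2)t}\int\phi_k(Y)\mu\,d\nu$ is a nonnegative supermartingale. Both claims follow as $\phi_k\uparrow\phi$.
\end{proof}

We record two consequences. First, in case (a), formula \eqref{ito} holds for $\phi=e^{\beta H}$ and any nonnegative Lipschitz weight with compact support. Indeed, when $k\to\infty$ in the formula for $\phi_k$, the term containing $Y_x^2$ converges monotonically. The other terms converge by Lemma \ref{expo} with exponent $2\beta$ and dominated convergence.

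Second, $Y$ has a version that is continuous on $(0,T]\times\R$, and up to $t=0$ if $\xi$ is constant. The argument is that of \cite{DdMH}. Pass to the variable $\int_0^x\rho$, in which $\A_v$ has divergence form. By Lemma \ref{expo} with $H=\arsinh$, applied to $\pm Y$, the terms $b$ and $\sigma$ are locally in every $L^p$. The constant-coefficient stochastic heat equation with noise $\sigma$, cut off in space, then has a continuous solution whose gradient is in every $L^p$, $p\ge2$ \cite{K99}. Locally, its difference with $Y$ solves pathwise a uniformly parabolic equation with $L^p$ data. This difference is therefore H\"older continuous \cite[Chapter III]{LSU}. We always use the continuous version.

\section{Bounds for predictable controls}\label{sec3}

\subsection{General coefficients}

We use Lenglart's inequality in the form of \cite[Proposition 3.2]{DG}. Let $X,R$ be nonnegative, adapted and continuous, with $R$ nondecreasing. Suppose that $X-R$ is bounded above by a local martingale starting from $0$. Then
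\begin{equation}\label{leng}
\E\sup_{t\le T}X_t^\eta\le\frac{\eta^{-\eta}}{1-\eta}\,\E R_T^\eta,\qquad0<\eta<1 .
\end{equation}

\begin{theorem}\label{upper}
Let $u\in\Uc_\eps$, $x_0\in\R$, and $Y^*=\sup\{|Y(t,x)|:0<t\le T,\ |x-x_0|\le1\}$. The following hold with $C=C(L,M,T,\rho)$.
\begin{enumerate}[(i)]
\item $\E(Y^*)^2\le C\exp\big(2L\sqrt{T\log(1/\eps)}\big)$.
\item If $|b|\vee|\sigma|\le L$, then $\|Y^*\|_{L^2(\Omega)}\le L\sqrt{T\log(1/\eps)}+C$.
\item Let $m\in(0,1]$. Suppose that there is a predictable process $\gamma$, with $|\gamma|\le L$, such that $\sigma(t,x,Y(t,x),u(t))=\gamma_t$ wherever $a(x,u(t))<m$. Then (ii) holds with $m$ in place of $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $H=\arsinh$ for (i), and $H(y)=y$ otherwise. For (i) and (ii), put $m=\eps$ and $\gamma=0$. In all cases $H'(|b|\vee|\sigma|)\le L$, and $g=H'(Y)\sigma$ equals $\gamma$ on $\{a<m\}$. Set
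\[
N_t=\int_0^t\gamma\,dB+\Big(L+\frac{L^2}2\Big)t,\qquad Z=H(Y)-N,\qquad\tilde a=\min(1,a/m).
\]
Note that $\tilde a\ge\max(a,\one_{\{a\ge m\}})$. Each exponential moment of $N^*=\sup_t|N_t|$ is bounded in terms of $L$ and $T$.

\smallskip
\emph{Step I: Energy inequality.} Let $q\ge2$, and let $\chi$ be Lipschitz with compact support. Put $V=e^{qZ/2}$ and $w=\chi V$. Apply \eqref{ito} with $\phi=e^{qH}$ and weight $\chi^2$, and multiply by $e^{-qN}$ using the product rule. The drift terms without $Y_x$ equal $w^2$ times
\[
qH'b+\frac q2H''\sigma^2-q\Big(L+\frac{L^2}2\Big)+\frac{q^2}2(g-\gamma)^2\le2L^2q^2\tilde a .
\]
Since $\phi''\ge\frac12q^2H'^2\phi$, the terms with $Y_x$ are at most
\[
-a\big(\chi^2V_x^2+2\chi\chi'VV_x\big)=-aw_x^2+a\chi'^2V^2 .
\]
Thus, up to a local martingale starting from $0$,
\begin{equation}\label{energy}
\int w(t)^2d\nu+\int_0^t\!\!\int aw_x^2\,d\nu\,ds\le\int w(0)^2d\nu+\int_0^t\!\!\int(\chi'^2+2L^2q^2\chi^2)\,\tilde a\,e^{qZ}\,d\nu\,ds .
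\end{equation}

\emph{Step II: Iteration.} Let $\beta\ge8$, $q_n=3^n\beta$ and $\eta_n=4/q_n$. Let $I_n=\{|x-x_0|\le1+2^{-n}\}$. Choose $0\le\chi_n\le1$ equal to $1$ on $I_{n+1}$ and to $0$ outside $I_n$, with $|\chi_n'|\le2^{n+1}\le q_n$. With $w_n=\chi_ne^{q_nZ/2}$, put
\begin{align*}
X^n_t&=e^{q_nM}+\int w_n(t)^2d\nu+\int_0^t\!\!\int a(\partial_xw_n)^2d\nu\,ds,\\
R^n_t&=e^{q_nM}+\int_0^t\!\!\int_{I_n}\tilde a\,e^{q_nZ}d\nu\,ds .
\end{align*}
By \eqref{energy}, $X^n\le Cq_n^2R^n$ up to a local martingale. Hence \eqref{leng} gives
\[
\E\sup_t(X^n_t)^{\eta_n}\le c_n\,\E(R^n_T)^{\eta_n},\qquad c_n=\exp\Big(C\,\frac{\log q_n}{q_n}\Big).
\]
On each half-line, $a$ and $\rho$ do not depend on $x$, and $\|w\|_\infty^2\le2\|w\|_{L^2}\|w_x\|_{L^2}$. Since $\rho\ge1$, it follows that
\[
\int aw^6\,d\nu\le4\Big(\int w^2d\nu\Big)^2\int aw_x^2\,d\nu .
\]
As $\tilde a\le a/m$, we obtain $R^{n+1}_T\le(5/m)\sup_t(X^n_t)^3$.

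We now iterate the two estimates. We have $\sum_{n\ge1}\eta_n=2/\beta$, and $\prod_nc_n$ is bounded uniformly in $\beta\ge8$. Moreover $(X^n_t)^{\eta_n}\ge\|e^{Z(t)}\|^4_{L^{q_n}(x_0-1,x_0+1)}$. Fatou's lemma gives
\[
\E\sup e^{4Z}\le C\,m^{-2/\beta}\,\E(R^0_T)^{4/\beta},
\]
where the supremum is over the set that defines $Y^*$.

\smallskip
\emph{Step III: Choice of $\beta$.} We have $R^0_T\le e^{\beta N^*}\tilde R$, where
\[
\tilde R=e^{\beta M}+\int_0^T\!\!\int_{I_0}e^{\beta H(Y)}d\nu\,dt .
\]
The Cauchy--Schwarz and Jensen inequalities and Lemma \ref{expo}(a) give
\[
\E(R^0_T)^{4/\beta}\le\big(\E e^{8N^*}\big)^{1/2}\big(\E\tilde R\big)^{4/\beta}\le Ce^{2\beta L^2T}.
\]
Put $l=L\sqrt{T\log(1/m)}$ and choose $\beta=8+l/(L^2T)$. Then $\E\sup e^{4Z}\le Ce^{4l}$. By Cauchy--Schwarz again, $\E\sup e^{2H(Y)}\le Ce^{2l}$. The same argument applies to $-Y$, so
\[
\E e^{2H(Y^*)}\le Ce^{2l}.
\]
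Since $y\le e^{\arsinh y}$, this proves (i). Since $(y-l)_+^2\le e^{2(y-l)}$, it proves (ii) and (iii).
\end{proof}

\subsection{Additive noise}

Let $\omega:(0,\infty)\to(0,1]$ be nondecreasing; we allow $\omega(0+)>0$. Recall that
\[
D(\eps)=1+\int_{\sqrt\eps}^1\omega(r)^2\,\frac{dr}r .
\]

\begin{theorem}\label{dini}
Let $b=\xi=0$, and let $\sigma$ be independent of $y$. If $|\sigma(t,x,v)|\le\omega(|x-x_0|)$ for $x\ne x_0$, then for every $u\in\Uc_\eps$,
\[
\E\sup_{t\le T}|Y(t,x_0)|^2\le C\,D(\eps),\qquad C=C(T,\rho).
\]
The same bound holds for every $x_0$ if $|\sigma|\le1$ and $|\sigma(t,x,v)-\sigma(t,x',v)|\le\omega(|x-x'|)$ for $x\neq x'$. In that case, $D(0)<\infty$ implies
\[
\sup_{u\in\Uc}\ \sup_{x\in\R}\ \E\sup_{t<T}|Y(t,x)|^2<\infty .
\]
\end{theorem}

\begin{proof}
The second assertion follows from the first by subtracting $\int_0^t\sigma(s,x_0,u(s))\,dB(s)$ from $Y$. The third then follows by monotone convergence. We prove the first, and write $D=D(\eps)$.

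\smallskip
\emph{Step I: Decomposition.} Let $r_{-1}=\infty$ and $r_n=\exp(-2^n)$ for $n\ge0$. Let $k$ be the first index with $r_k\le\sqrt\eps$. For $0\le n\le k$, put $S_n=\{r_n<|x-x_0|\le r_{n-1}\}$. On $S_n$ we have $|\sigma|\le s_n$, where $s_0=1$ and $s_n=\omega(r_{n-1})$ for $n\ge1$. For $2\le n\le k$, the interval $(r_{n-1},r_{n-2})$ lies in $(\sqrt\eps,1)$ and has logarithmic length $2^{n-2}$. Hence
\begin{equation}\label{sum}
\sum_{n=0}^k2^ns_n^2\le4D .
\end{equation}
With the same control and zero initial values, solve
\begin{align*}
dY^n&=\big(\A_uY^n-\sqrt D\,\one_{S_n}\big)dt+\sigma\one_{S_n}\,dB,\qquad0\le n\le k,\\
dY^\circ&=\A_uY^\circ dt+\sigma\one_{\{|x-x_0|\le r_k\}}\,dB .
\end{align*}
The sets $S_n$ are disjoint. Therefore $Y-Y^\circ-\sum_nY^n-t\sqrt D$ solves an equation with no noise and a nonpositive source. It is nonpositive by Lemma \ref{expo}(b) with $\beta\to\infty$, so that
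\begin{equation}\label{split}
Y\le T\sqrt D+Y^\circ+\sum_{n=0}^kY^n .
\end{equation}
By linearity and Theorem \ref{upper}(ii),
\begin{equation}\label{inner}
\E\sup_t|Y^\circ(t,x_0)|^2\le C\,\omega(\sqrt\eps)^2\big(1+\log(1/\eps)\big)\le2CD .
\end{equation}

\emph{Step II: One annulus.} Let $\beta_n=2\sqrt D/s_n^2$ and $\Xi_n=\sup_t\int e^{\beta_nY^n}\mu\,d\nu$. Lemma \ref{expo}(b) gives $\mathbb P(\Xi_n>s)\le C/s$.

On $J=(x_0-r_n,x_0+r_n)$, the function $Y^n$ solves $\partial_tY^n=\A_uY^n$ pathwise. Choose points $x_-<x_0<x_+$ whose open $r_n/4$-neighbourhoods lie in $J\setminus\{0\}$. In each of these neighbourhoods, the time change $t\mapsto\int_0^ta(x_\pm,u(s))\,ds$ turns $Y^n$ into a solution of the standard heat equation. We extend it by zero to negative times.

Then $e^{\beta_nY^n}$ is a nonnegative subsolution. Its value at $x_\pm$ is at most an absolute constant times its mean over a backward parabolic cylinder of radius $r_n/4$. Hence
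\[
\sup_te^{\beta_nY^n(t,x_\pm)}\le C\,(1+\Xi_n)/r_n .
\]
By the weak maximum principle on $[x_-,x_+]$, the same bound holds at $x_0$. No constant here depends on the diffusivities. Taking logarithms, we get
\[
0\le\sup_tY^n(t,x_0)\le\frac{2^n+C+\log(1+\Xi_n)}{\beta_n}.
\]
The right-hand side has $L^2(\Omega)$ norm at most $C2^ns_n^2/\sqrt D$.

\smallskip
\emph{Step III: Summation.} By \eqref{sum}, \eqref{split} and \eqref{inner}, we have $\|\sup_tY(t,x_0)\|_{L^2(\Omega)}\le C\sqrt D$. The same bound holds for $-Y$.
\end{proof}

\section{Optimization of the interface temperature}\label{sec4}

We now construct controls that make $Y(T,0)$ large. In this section we assume the following.

\begin{hypothesis}\label{H2}
The ratio $a_1/a_2$ is not constant on $U$.
\end{hypothesis}

We may then fix $v_+,v_-\in U$ with $\lambda(v_\pm)=\bar\lambda\pm\delta$ and $0<\delta<1$. Unless stated otherwise, the constants $c,C>0$ depend only on $T$, $\rho$ and $a_i(v_\pm)$.

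The controls consist of finitely or infinitely many \emph{rounds} $j=1,2,\dots$ Fix $0<h_0\le T$ and $0<\theta\le1/4$, and put $h_j=h_0\theta^j$, so that $\sum_{j\ge1}h_j\le T/3$. Given deterministic $\tau_j>0$ with $\sum_j(\tau_j+h_j)=T$, set
\[
t_0=0,\qquad s_j=t_{j-1}+\tau_j,\qquad t_j=s_j+h_j,\qquad\Delta_j=B(s_j)-B(t_{j-1}).
\]
Round $j$ is a wait followed by a pulse:
\begin{equation}\label{control}
u=z_j\ \text{ on }(t_{j-1},s_j],\qquad u=v_{\varsigma_j}\ \text{ on }(s_j,t_j].
\end{equation}
Here $\varsigma_j=\pm1$ is $\F_{s_j}$-measurable. The values $z_j\in U$ are deterministic and satisfy
\begin{equation}\label{slow}
\sum_j\alpha_j\le1,\qquad\text{where }\ \alpha_j=\sqrt{\bar a(z_j)T/h_j}.
\end{equation}

For $z\in U$ with $\bar a(z)\le\theta^2$, the \emph{three-valued control} is the special case
\[
h_0=T,\qquad z_j=z,\qquad\varsigma_j=\sign\Delta_j,\qquad1\le j\le N,
\]
where $N\ge1$ is defined by
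\begin{equation}\label{N}
\theta^{N+2}<\bar a(z)\le\theta^{N+1}.
\end{equation}
It satisfies \eqref{slow}, because $\alpha_j\le\theta^{(N+1-j)/2}$.

\subsection{Linear case}

In this subsection,
\begin{equation}\label{lin}
b=\xi=0,\qquad\sigma(x)=\omega(|x|)\sign x,
\end{equation}
where $\omega:(0,\infty)\to(0,1]$ is nondecreasing and concave. The choice $\omega\equiv1$ is allowed. With $\omega_j=\omega(\sqrt{h_j})$, concavity gives
\begin{equation}\label{mod}
|\sigma(x)-\sigma(y)|\le2\omega(|x-y|)\le2\omega_j\big(1+|x-y|/\sqrt{h_j}\big).
\end{equation}
By monotonicity of $\omega$,
\begin{equation}\label{riem}
\int_{\sqrt{h_{n+1}}}^{\sqrt{h_1}}\omega(r)^2\,\frac{dr}r\le\frac12\log\frac1\theta\ \sum_{j=1}^n\omega_j^2 .
\end{equation}

\begin{lemma}\label{rounds}
There is $\theta$, depending only on $\rho$ and $a_i(v_\pm)$, with the following property. For every control satisfying \eqref{control} and \eqref{slow}, the values $y_j=Y(t_j,0)$ obey
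\begin{equation}\label{key}
\Big|y_n-y_k-\sum_{j=k+1}^n(\bar\lambda+\varsigma_j\delta)\,\omega_j\Delta_j\Big|\le\frac\delta2\sum_{j=k+1}^n\omega_j|\Delta_j|+\Gamma_k,\qquad0\le k<n,
\end{equation}
with random variables $\Gamma_k\ge0$ such that $\E\Gamma_0\le C$. If there are infinitely many rounds, then almost surely $\Gamma_k\to0$ and $\sup_{t_k\le t\le t_{k+1}}|Y(t,0)-y_k|\to0$.
\end{lemma}

\begin{proof}
\emph{Step I: One round.} Write $Q_j=P^{v_{\varsigma_j}}_{h_j}$ and $\Pi_j=P^{z_j}_{\tau_j}$. Decompose $Y(t_j)=V_j+W_j$, where $V_j=Q_jY(s_j)$ and $W_j$ is the stochastic convolution over the $j$-th pulse. Put $V_0=W_0=0$. The mild formula gives
\begin{equation}\label{rec}
V_j=Q_j\Pi_jV_{j-1}+\Delta_jQ_j\sigma+Q_j\big(\Pi_jW_{j-1}+e_j\big),
\end{equation}
where $e_j=\int_{t_{j-1}}^{s_j}(P^{z_j}_{s_j-s}\sigma-\sigma)\,dB(s)$. By Lemma \ref{kernel}(ii),
\[
\|W_j\|_\infty\le3\osc_{[s_j,t_j]}B,\qquad\|e_j\|_{L^1}\le4\alpha_j\sqrt{h_j}\,\osc_{[0,T]}B .
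\]

Let $\ell_j=\sqrt{h_j}\,\Lip V_j$, so that $\sqrt{h_j}\,\Lip V_{j-1}=\sqrt\theta\,\ell_{j-1}$. Since $\alpha_j\le1$, Lemma \ref{kernel}(i) gives
\[
\|\Pi_jV_{j-1}-V_{j-1}\|_\infty\le2\sqrt\theta\,\ell_{j-1}.
\]
Thus $\Pi_jV_{j-1}$ satisfies the assumption of Lemma \ref{kernel}(iv) at time $h_j$, up to the factor $4\sqrt\theta\,\ell_{j-1}$. By \eqref{mod}, so does $\sigma$, up to the factor $2\omega_j$.

Since $(Q_j\sign)(0)=\bar\lambda+\varsigma_j\delta$, the Gaussian bound on the kernel gives
\[
\big|Q_j\sigma(0)-(\bar\lambda+\varsigma_j\delta)\omega_j\big|\le Cd_j,\qquad
d_j=\int_0^\infty e^{-s^2/4}\big|\omega(s\sqrt{h_j})-\omega_j\big|\,ds .
\]
For fixed $s$, the intervals with endpoints $\sqrt{h_j}$ and $s\sqrt{h_j}$ cover each point at most $1+|\log_2s|$ times. Since $\omega$ is monotone with values in $(0,1]$, we get $\sum_jd_j\le C$.

Put $\Lambda_j=\|W_{j-1}\|_\infty+(\alpha_j+d_j)\osc_{[0,T]}B$. Applying Lemma \ref{kernel}(iii) to the last term of \eqref{rec}, we arrive at
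\begin{align}
\ell_j&\le C_1\big(\sqrt\theta\,\ell_{j-1}+\omega_j|\Delta_j|+\Lambda_j\big),\label{r1}\\
\big|V_j(0)-V_{j-1}(0)-(\bar\lambda+\varsigma_j\delta)\omega_j\Delta_j\big|&\le C_1\big(\sqrt\theta\,\ell_{j-1}+\Lambda_j\big),\label{r2}
\end{align}
where $C_1\ge1$ depends only on $a_i(v_\pm)$.

\smallskip
\emph{Step II: Summation.} Fix $\theta$ with $C_1^2\sqrt\theta\le\delta/4$. Then \eqref{r1} gives
\[
\sum_{j=k}^{n-1}\ell_j\le2\ell_k+2C_1\sum_{j=k+1}^n\big(\omega_j|\Delta_j|+\Lambda_j\big).
\]
Summing \eqref{r2}, we obtain \eqref{key} with
\[
\Gamma_k=\ell_k+(C_1+1)\sum_{j>k}\Lambda_j+\sum_{j\ge k}\|W_j\|_\infty .
\]
Since $\ell_0=0$ and $\E\|W_j\|_\infty\le C\sqrt{h_j}$, we have $\E\Gamma_0\le C$.

Suppose that there are infinitely many rounds. Almost surely, both series converge and $\Delta_j\to0$. Then \eqref{r1} gives $\ell_k\to0$, and hence $\Gamma_k\to0$. For $t\in[t_k,t_{k+1}]$, Lemma \ref{kernel}(i) and (ii) give
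\[
\|Y(t)-V_k\|_\infty\le4\sqrt\theta\,\ell_k+\|W_k\|_\infty+6\osc_{[t_k,t_{k+1}]}B .
\]
The right-hand side tends to $0$, which proves the last claim.
\end{proof}

\begin{theorem}\label{lower}
Assume Hypothesis \ref{H2} and \eqref{lin}. For every $z\in U$ there is a predictable step control with values in $\{z,v_+,v_-\}$ such that
\[
\E Y(T,0)\ge c\sqrt{D(\bar a(z))}-C .
\]
The constants do not depend on $z$ or $\omega$.
\end{theorem}

\begin{proof}
If $\bar a(z)>\theta^2$, then $D(\bar a(z))\le1+\log(1/\theta)$, and a constant control will do. Otherwise take the three-valued control with
\[
\tau_j=T'\omega_j^2\Big/\sum_{i=1}^N\omega_i^2,\qquad T'=T-\sum_{j=1}^Nh_j\ge\frac{2T}3 .
\]
We have $\E\Delta_j=0$ and $\varsigma_j\Delta_j=|\Delta_j|$. Hence \eqref{key} gives
\[
\E Y(T,0)\ge\frac\delta2\sum_{j=1}^N\omega_j\sqrt{\frac{2\tau_j}\pi}-C=\delta\Big(\frac{T'}{2\pi}\sum_{j=1}^N\omega_j^2\Big)^{1/2}-C .
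\]
By \eqref{N}, \eqref{riem} and $\omega\le1$, we have $D(\bar a(z))\le C\big(1+\sum_{j\le N}\omega_j^2\big)$.
\end{proof}

When this lower bound is positive, $Y$ cannot satisfy a mild formula with a non-random kernel, by Remark \ref{open}. The formula used in \cite[Section 3]{ATZ} therefore does not extend to predictable controls in general, even to those with three values.

\begin{theorem}[Steering and blow-up]\label{steer}
Assume Hypothesis \ref{H2} and \eqref{lin}. Suppose that $\inf_U\bar a=0$ and $\int_0^1\omega(r)^2dr/r=\infty$. For every $\F_{T-}$-measurable random variable $\zeta$ with values in $[-\infty,\infty]$, there is $u\in\Uc$ such that
\[
\lim_{t\uparrow T}Y(t,0)=\zeta\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
\emph{Step I: The control.} We use infinitely many rounds, with any $h_0\in(0,T]$. Choose $z_j$ with $\bar a(z_j)T\le4^{-j}h_j$, so that \eqref{slow} holds. By \eqref{riem}, the sums $\Sigma_j=\sum_{i\le j}\omega_i^2$ tend to infinity. By the Abel--Dini theorem,
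\[
\sum_j\omega_j^2/\Sigma_j^2<\infty,\qquad\sum_j\omega_j^2/\Sigma_j=\infty .
\]
Take $\tau_j$ proportional to $\omega_j^2/\Sigma_j^2$. Then $\sum\omega_j\sqrt{\tau_j}=\infty$, while $\sum\omega_j^2\tau_j\le T$. The $\Delta_j$ are independent, so the series $\sum\omega_j\Delta_j$ and $\sum\omega_j(|\Delta_j|-\E|\Delta_j|)$ converge almost surely. It follows that $\sum\omega_j|\Delta_j|=\infty$ almost surely.

Put $\zeta_j=\tan\E[\arctan\zeta\mid\F_{t_j}]$. By martingale convergence, $\zeta_j\to\zeta$ in $[-\infty,\infty]$ almost surely. Define recursively
\[
\varsigma_j=\begin{cases}\sign\Delta_j,&y_{j-1}\le\zeta_{j-1},\\-\sign\Delta_j,&y_{j-1}>\zeta_{j-1}.\end{cases}
\]
The control takes finitely many values on each $[0,T']$ with $T'<T$, so it belongs to $\Uc$.

\smallskip
\emph{Step II: Convergence.} Fix a sample point outside the exceptional null sets, and a real number $y<\zeta$. Then $\zeta_j>y$ for all large $j$. If $k$ is large and $y_k,\dots,y_{n-1}\le y$, then \eqref{key} gives
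\[
y_n\ge y_k+\frac\delta2\sum_{j=k+1}^n\omega_j|\Delta_j|-\Gamma_k',\qquad
\Gamma'_k=\Gamma_k+\sup_{i>k}\Big|\sum_{j=k+1}^i\omega_j\Delta_j\Big| .
\]
Here $\Gamma_k'\to0$. Since $\sum\omega_j|\Delta_j|=\infty$, we must have $y_j>y$ infinitely often.

If $n$ is large and $y_n\le y$, let $k\le n$ be the last index with $y_{k-1}>y$. Then $k\to\infty$ with $n$, and
\[
y_n\ge y-|y_k-y_{k-1}|-\Gamma_k' .
\]
By Lemma \ref{rounds}, the right-hand side tends to $y$. Thus $\liminf y_n\ge\zeta$. The symmetric argument gives $\limsup y_n\le\zeta$. The last assertion of Lemma \ref{rounds} extends the convergence to all $t\uparrow T$.
\end{proof}

For $\zeta=+\infty$, Fatou's lemma gives $\E|Y(t,0)|^2\to\infty$. So \eqref{basic} fails for a single control, with zero initial value, zero drift, and a bounded deterministic noise coefficient.

\subsection{Non-linear case}

To test the bound for state-dependent coefficients in Theorem \ref{upper}(i), multiplicative noise is enough.

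\begin{theorem}\label{mult}
Assume Hypothesis \ref{H2}, and let $b=0$, $\xi=1$ and $\sigma=L\,y\sign x$. For every $z\in U$ there is a predictable step control with values in $\{z,v_+,v_-\}$ such that
\[
\E Y(T,0)\ge C^{-1}\exp\Big(cL\sqrt{T\log(1/\bar a(z))}\Big).
\]
Here $c>0$ depends only on $\rho$ and $a_i(v_\pm)$, while $C$ also depends on $L$ and $T$.
\end{theorem}

\begin{proof}
The ratio $\theta$ is fixed below, in terms of $\rho$ and $a_i(v_\pm)$. If $\bar a(z)>\theta^2$, a constant control will do, since it gives $\E Y=1$. Otherwise take the three-valued control with equal waiting times $\tau\ge2T/(3N)$. Put $m_j(x)=\E Y(t_j,x)$.

\smallskip
\emph{Step I: A recursion for the mean.} Let $X$ be the diffusion with kernel $G^z$, defined on a separate probability space, and let $\mathbf E_x$ be its expectation when started at $x$. During a wait we have the Feynman--Kac formula
\[
Y(s_j,x)=\mathbf E_x\Big[Y(t_{j-1},X_\tau)\exp\Big(L\int_{t_{j-1}}^{s_j}\sign(X_{s_j-s})\,dB(s)-\frac{L^2\tau}2\Big)\Big].
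\]
Indeed, by It\^o's formula for the exponential and the Markov property of $X$, the right-hand side solves the mild equation as a function of the final time.

The increments of $B$ after $t_{j-1}$ are independent of $Y(t_{j-1})$. The Cameron--Martin formula therefore gives
\[
\E\big[\one_{\{\pm\Delta_j>0\}}Y(s_j,x)\big]=\tfrac12\,\mathbf E_x\big[m_{j-1}(X_\tau)(1\pm\Theta)\big],
\]
where $\Theta=1-2\Psi\big(L\tau^{-1/2}\int_0^\tau\sign X_s\,ds\big)$. The stochastic integral over the pulse has zero mean given $\F_{s_j}$. Hence $m_j=\mathcal S_jm_{j-1}$, where
\[
\mathcal S_jf=\frac12\sum_\pm P^{v_\pm}_{h_j}\Big(\mathbf E_\cdot\big[f(X_\tau)(1\pm\Theta)\big]\Big)
\]
is a linear operator that preserves positivity.

\smallskip
\emph{Step II: A parabola below the mean.} Let $\kappa=1-2\Psi(L\sqrt\tau)$. Then $|\Theta|\le\kappa<1$. Moreover $\Theta=\kappa\sign x$ unless $X$ reaches $0$ by time $\tau$, an event of probability at most $2\Psi(|x|/\sqrt{\bar a(z)\tau})$. By \eqref{N}, $\bar a(z)\tau\le\theta h_j$ for $j\le N$. Consequently
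\[
\|\mathbf E_\cdot\Theta-\kappa\sign\|_{L^1}\le4\kappa\sqrt{\theta h_j}.
\]
The function $\frac12(P^{v_+}_{h_j}-P^{v_-}_{h_j})\sign$ equals $\delta$ at the origin. Lemma \ref{kernel}(iii) and (i) now give
\[
\mathcal S_j1\ge1+\kappa\Big(\delta-C_2\frac{|x|}{\sqrt{h_j}}-C_2\sqrt\theta\Big),\qquad\mathcal S_j(x^2)\le2(x^2+2h_j),
\]
with $C_2$ depending only on $a_i(v_\pm)$.

Put $A=2C_2^2/\delta$, so that $C_2|x|/\sqrt{h_j}\le\delta/4+Ax^2/(2h_j)$. Fix $\theta\le1/4$ with $C_2\sqrt\theta\le\delta/4$ and $16A\theta\le\delta$. Then
\begin{align*}
\mathcal S_j\Big(1-\frac{A\kappa x^2}{h_{j-1}}\Big)&\ge1+\frac{\kappa\delta}2-\frac{A\kappa x^2}{2h_j}-2A\kappa\theta\Big(\frac{x^2}{h_j}+2\Big)\\
&\ge\Big(1+\frac{\kappa\delta}4\Big)\Big(1-\frac{A\kappa x^2}{h_j}\Big).
\end{align*}
Since $m_0=1$, induction gives $\E Y(T,0)\ge(1+\kappa\delta/4)^N\ge e^{N\kappa\delta/8}$. Finally, with an absolute constant $c'>0$,
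\[
N\kappa\ge c'\min\big(N,L\sqrt{NT}\big)\ge c'\big(L\sqrt{NT}-L^2T\big).
\]
By \eqref{N}, $N\ge\log(1/\bar a(z))/\log(1/\theta)-2$, and the result follows.
\end{proof}

\section{Applications}\label{sec5}

\subsection{Composite materials with two noise intensities}

For the simplest noise adapted to a composite, the material laws that allow blow-up can be characterized completely. Hypothesis \ref{H2} is not assumed here.

\begin{theorem}\label{dich}
Let $b=\xi=0$ and $\sigma=\sigma_1\one_{\{x\le0\}}+\sigma_2\one_{\{x>0\}}$, with constants $\sigma_1\ne\sigma_2$.
\begin{enumerate}[(i)]
\item If $a_1/a_2$ is constant, or if $\inf_U\bar a>0$, then
\[
\sup_{u\in\Uc}\ \E\sup_{t<T,\ x\in\R}|Y(t,x)|^2<\infty .
\]
\item Otherwise, every $\F_{T-}$-measurable $\zeta$ with values in $[-\infty,\infty]$ equals $\lim_{t\uparrow T}Y(t,0)$ almost surely, for some $u\in\Uc$. Moreover, the supremum in (i), restricted to controls with $\bar a(u(t))\ge m$, is comparable to $\log(1/m)$ as $m\to0$.
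\end{enumerate}
\end{theorem}

\begin{proof}
On the $i$-th half-line, $Y-\sigma_iB$ solves a time-changed heat equation with zero initial value, in an exponentially weighted $L^2$ space. By the maximum principle,
\[
\sup_{t,x}|Y(t,x)|\le\sup_t|Y(t,0)|+2\max_i|\sigma_i|\,\sup_t|B(t)| .
\]
For the upper bounds it is therefore enough to consider $x=0$.

Suppose that $\bar a(u(t))\ge m$. At each time, at most one material has diffusivity below $m$. Put $\gamma_t=\sigma_1$ if $a_1(u(t))<m$, and $\gamma_t=\sigma_2$ otherwise. Apply Theorem \ref{upper}(iii) to the control frozen after $T'$, and let $T'\uparrow T$. This gives
\[
\E\sup_{t<T}|Y(t,0)|^2\le C\big(1+\log(1/m)\big).
\]
We have proved (i) when $\inf_U\bar a>0$, and also the upper bound in (ii).

Suppose next that $a_i(v)=k_i^2\alpha(v)$ with constants $k_i>0$, so that $\lambda$ is constant. For $y>0$, put
\[
S(t,y)=\tfrac{1-\lambda}2\big[Y(t,-k_1y)-\sigma_1B(t)\big]+\tfrac{1+\lambda}2\big[Y(t,k_2y)-\sigma_2B(t)\big].
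\]
Test \eqref{spde} with the function equal to $\varphi(|x|/k_i)$ on the $i$-th half-line, where $\varphi\in C_c^1([0,\infty))$. The two weights in $S$ are proportional to $\rho_1k_1$ and $\rho_2k_2$, so we get
\[
d\int_0^\infty S\varphi\,dy=-\frac{\alpha(u(t))}2\int_0^\infty S_y\varphi'\,dy\,dt .
\]
This is the homogeneous Neumann problem with zero initial value, and hence $S=0$. Thus $Y(t,0)$ is a fixed multiple of $B(t)$, which completes (i).

In the remaining case, $Y=\frac{\sigma_1+\sigma_2}2B+\frac{\sigma_2-\sigma_1}2\tilde Y$, where $\tilde Y$ corresponds to \eqref{lin} with $\omega\equiv1$. Theorem \ref{steer}, applied to $\tilde Y$ with the corresponding target, gives the first part of (ii). For small $m$, continuity provides $z\in U$ with $\bar a(z)=m\le\bar a(v_\pm)$. Theorem \ref{lower} then gives the lower bound.
\end{proof}

The law $a_1(u)=u$, $a_2(u)=1+u$ of \cite[Section 4]{ATZ}, with $0<u\le u_{\max}$, falls under (i) after a dilation of $x$. For this law and this noise, one bound holds for all controls, although the equation is not uniformly parabolic.

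\subsection{Thermally activated diffusivities}

When the control is a temperature setting, a natural choice is the Arrhenius law
\begin{equation}\label{arrh}
U=(0,1],\qquad a_i(u)=e^{-E_i/u},\qquad0<E_1<E_2 .
\end{equation}
Here $a_1/a_2$ is not constant and $\inf_U\bar a=0$. Put $\mathcal V(\eps)=\sup_{u\in\Uc_\eps}\E|Y(T,0)|^2$.

\begin{corollary}\label{arr}
Assume \eqref{arrh}. The following hold as $\eps\to0$.
\begin{enumerate}[(i)]
\item In the linear case \eqref{lin}, $\displaystyle1+\mathcal V(\eps)\asymp1+\int_{\sqrt\eps}^1\omega(r)^2\,\frac{dr}r$.
\item For $b=0$, $\xi=1$ and $\sigma=L\,y\sign x$, we have $\log\mathcal V(\eps)\asymp\sqrt{\log(1/\eps)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorems \ref{dini} and \ref{upper}(i). For small $\eps$, choose $z$ with $a_2(z)=\eps$. Controls with values in $\{z,v_+,v_-\}$ then belong to $\Uc_\eps$, and $\bar a(z)=\eps^p$ with $p=E_1/E_2$. Since $\omega$ is nondecreasing, $D(\eps^p)\ge pD(\eps)$. Theorems \ref{lower} and \ref{mult} give the lower bounds.
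\end{proof}

For $\sigma=\sign x$ we obtain $\mathcal V(\eps)\asymp\log(1/\eps)$, so the order in Theorem \ref{upper}(ii) is attained. Now let $\omega(r)=(\log(1/r))^{-s}$ for small $r$. Then $\mathcal V(\eps)$ has order $(\log(1/\eps))^{1-2s}$ for $0<s<1/2$ and order $\log\log(1/\eps)$ for $s=1/2$, and it stays bounded for $s>1/2$. For $0<s\le1/2$, Theorem \ref{steer} gives blow-up with a continuous noise coefficient.

A quadratic control cost, as used in \cite{ATZ}, does not exclude this behaviour. Under \eqref{arrh}, the control of Theorem \ref{steer} satisfies
\[
\int_0^Tu(t)^2\,dt\le T\sup_jz_j^2+\frac{h_0}3,
\]
and both $h_0$ and the $z_j$ may be chosen as small as we wish.

\end{document}
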